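\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\qed}{\hfill$\square$}
\newcommand{\head}[1]{\bigskip\noindent{\bf #1:}}

\newcommand{\ba}{{\bf a}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bY}{{\bf Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathrm{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\ud}{\,\mathrm{d}}

\title{Solving Hybrid MDPs in Time Polynomial in the Number of Digits:\\
Fixed Dimension, Piecewise Rational Data, and Beta-Type Noise}
\author{Claude}
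\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite Markov decision process (MDP) can be solved to $b$ bits in time
polynomial in $b$. The general guarantees for MDPs with continuous variables
are exponential in $b$. We close this gap for the hybrid MDPs of Kveton,
Hauskrecht, and Guestrin under three restrictions: the number of continuous
state and action variables is fixed, rewards and transition parameters are
piecewise rational, and the parameters of the beta transition densities lie in
$[1/\kappa,\kappa]$. Our deterministic algorithm computes the optimal
action-value function to max-norm error $\eps$, and a policy that is
$\eps$-optimal in every state. Its running time is polynomial in the input
length, the number of discrete configurations, $\kappa$, $\log(1/\eps)$, and
$\log(1/(1-\gamma))$, where $\gamma$ is the discount factor. No continuity,
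convexity, or mixing condition is imposed. When a large model consists of
modules of this kind that interact through a discrete network of bounded width,
we solve its approximate linear program over all module-wise basis functions at
once. Three hardness results show that, under standard complexity assumptions,
the restrictions on the dimension, on $\kappa$, and on the form of the noise
cannot simply be dropped.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A finite discounted Markov decision process (MDP) is a linear program, and so it
can be solved in polynomial time (Manne, 1960; Khachiyan, 1979). Accuracy and
horizon enter the running time only through the number of digits needed to write
them down. The picture changes when a single variable is continuous. The optimal
value function is then an infinite-dimensional object, with kinks where the
optimal action switches. Discretization and sampling reach accuracy $\eps$ at a
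cost that is a power of $1/\eps$ and of the horizon (Chow \& Tsitsiklis, 1991;
Rust, 1997). This cost is exponential in the number of digits.

Kveton, Hauskrecht, and Guestrin (2006) proposed hybrid factored MDPs, whose
continuous variables evolve by mixtures of beta distributions. They identified
two obstacles to solving these models: the number of variables, and the lack of
a finite description of the value function. Their method, hybrid approximate
linear programming (HALP), avoids both by fitting a combination of given basis
functions. Its error is tied to the quality of that basis, and its constraints
are still discretized or sampled. The optimal value function remained unknown
even in their experiment with four variables.

We show that the second obstacle can be removed. Suppose that the number of
continuous variables is fixed, the model is written in piecewise rational
functions, and the beta parameters lie in $[1/\kappa,\kappa]$. Then the problem
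can be solved in time polynomial in $\kappa$, the size of the input and of its
discrete part, and the number of digits of the accuracy and the discount factor
(Theorem~\ref{thm:main}). Actions may be continuous, and rewards and dynamics
may be discontinuous. To our knowledge, this is the first such bound for a
general class of infinite-horizon nonlinear control problems with continuous
states and actions.

The proof has three parts (Section~\ref{sec:planning}). First, the transition
model is exponentially close to a stochastic kernel of polynomial rank, so only
polynomially many moments of the value function matter. Second, these moments
can be read off from any near-minimizer of one convex function, which removes
the need to iterate over the horizon. Third, this function can be evaluated to
many digits although it integrates across kinks. Section~\ref{sec:scale} applies
the result to modular models with many continuous variables, and
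Section~\ref{sec:limits} examines its restrictions. Our results concern
computational complexity. The degree of the polynomial grows quickly with the
dimension, and we do not claim that the algorithm is practical.

All proofs are collected in Appendix~\ref{sec:proofs}. Bold letters denote sets
of variables and their values, and the subscripts $D$ and $C$ select discrete
and continuous parts. An integral over a hybrid state includes the sum over its
discrete part. Running time is measured in bit operations.

\section{Hybrid Factored MDPs}
\label{sec:model}

We first describe the model and its encoding, and then review the methods that
are available for solving it.

\subsection{Transition and Reward Models}

A \emph{hybrid factored MDP (HMDP)} has states $\bx=(\bx_D,\bx_C)$, actions
$\ba=(\ba_D,\ba_C)$, a transition model $P$, a reward function $R$, and a
discount factor $\gamma\in[0,1)$. We write $\bz=(\bx,\ba)$ and $H=1/(1-\gamma)$.

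\head{Variables} Discrete variables have finite, explicitly listed domains, and
continuous variables range over $[0,1]$. There are $d$ continuous state and
action variables in total. The discrete state and action variables have $N$
joint configurations.

\head{Transition model} The next-state variables are independent given $\bz$. A
continuous variable is drawn from a finite mixture of densities on $[0,1]$ of
the form
\begin{align}
  p_\theta(x)\ \propto\ x^{\theta_1-1}(1-x)^{\theta_2-1}
  \exp(\theta_3x+\theta_4x^2).
  \label{eq:family}
\end{align}
The mixture weights, the parameter vectors $\theta$, and the transition
probabilities of the discrete variables are functions of parent variables in
$\bz$. Setting $\theta_3=\theta_4=0$ gives the beta mixtures of Kveton et al.\
(2006). The family also contains truncated normal and gamma densities.

\head{Reward model} The reward is a sum of nonnegative local functions, scaled
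so that $R\le1$.

\head{Optimal value function} The Bellman operator is
$\cT V(\bx)=\sup_\ba[R(\bz)+\gamma PV(\bz)]$, where
$PV(\bz)=\int P(\bx'\mid\bz)V(\bx')\ud\bx'$. It is a monotone
$\gamma$-contraction on bounded upper semianalytic functions, and its fixed
point is the optimal value function $V^*$ (Bertsekas \& Shreve, 1978). In
particular, $V\ge\cT V$ implies $V\ge V^*$. The optimal action-value function is
$Q^*=R+\gamma PV^*$, and the value of a policy $\pi$ is $V^\pi$.

\head{Encoding} A \emph{formula} is a Boolean combination of inequalities
between integer polynomials, with coefficients in binary and exponents in unary.
A set, or the graph of a function, is \emph{semialgebraic} if it is given by a
formula for each configuration of the discrete arguments. A function is
\emph{piecewise rational} if, for each such configuration, it is given by a list
of formulas that partition the cube, and on each part by a ratio of integer
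polynomials whose denominator does not vanish there.

\begin{definition}
\label{def:regular}
Let $\kappa\ge2$ be an integer. An HMDP is \emph{$\kappa$-regular} if $\gamma$
is rational, its local rewards, discrete transition probabilities, mixture
weights, and parameter vectors are piecewise rational, and every parameter
vector takes values in $[1/\kappa,\kappa]^2\times[-\kappa,\kappa]^2$.
\end{definition}

\noindent The length of the input, including $\gamma$ and $\kappa$ in binary, is
denoted by $L$. Hence $\log H=O(L)$. The bound $\kappa$ prevents the transitions
from being almost deterministic. It does not limit how abruptly their parameters
change with $\bz$.

\begin{example}
The continuous network administration problem of Kveton et al.\ (2006) has
polynomial rewards and beta parameters, and is $20$-regular after scaling the
reward. Their irrigation networks have piecewise linear beta parameters in
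$[2,48]$. The irrigation rewards contain fixed normal densities, which rational
polynomials of degree $O(\log(H/\eps))$ approximate within $\eps/H$. This
substitution changes $Q^*$ by at most $\eps$ and gives a $48$-regular model.
Theorem~\ref{thm:main} therefore applies to every fixed network of either kind.
\end{example}

\subsection{Solving Hybrid MDPs}
\label{sec:related}

Four lines of work are relevant to our question.

\head{Grids and sampling} Consider $n$ continuous state variables, $m$
continuous action variables, and a fixed $\gamma$. Chow and Tsitsiklis (1989,
1991) proved that a deterministic method needs $\Theta(\eps^{-(2n+m)})$
evaluations when the reward and the transition density are Lipschitz black
boxes. Randomized methods have exponents that do not grow with the dimension,
but still pay a power of $1/\eps$ (Rust, 1997; Belomestny \& Schoenmakers,
2024). The black-box lower bound does not apply to our algorithm, which reads
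the formulas of the model.

\head{Approximate linear programming} HALP minimizes $\E_\psi[V]$ subject to
$V\ge\cT V$ over a linear space $\cF$ that contains the constants, where $\psi$
is a state relevance density. Its $\psi$-weighted $L_1$ error is at most
$2H\inf_{V\in\cF}\|V^*-V\|_\infty$ (de Farias \& Van Roy, 2003; Kveton et al.,
2006). Finding a good space $\cF$ is left to the user.

\head{Exact backups} Feng et al.\ (2004), Li and Littman (2005), and Sanner et
al.\ (2011) back up piecewise representations of value functions. Unless it is
simplified, the representation can grow exponentially with the number of
backups. Forcier et al.\ (2024) obtained polynomial bounds for multistage
stochastic linear programs when the dimensions and the number of stages are all
fixed.

\head{Noise and low rank} The closest result is due to Braverman, Grigo, and
Rojas (2012). They computed the invariant measure of a fixed uncontrolled system
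with analytic noise in time polynomial in $\log(1/\eps)$, assuming that certain
integrals of the dynamics can be computed that fast. We borrow their idea of
expanding the noise in a power series. It is also known that a kernel of finite
rank makes $Q^*-R$ linear in finitely many features (Yang \& Wang, 2019; Jin et
al., 2020), and that Gaussian noise gives a linear representation of this kind
with infinitely many features (Ren et al., 2022). The guarantees in these three
works are polynomial in $1/\eps$ and the horizon.

\section{High-Precision Planning}
\label{sec:planning}

From now on, $\eps=2^{-b}$ and $s=L+N+\kappa+b$. Our main result is the
following.

\begin{theorem}
\label{thm:main}
For every fixed $d$, there is a deterministic algorithm that takes $b$ and a
$\kappa$-regular HMDP with at most $d$ continuous variables, runs in time
polynomial in $s$, and returns a piecewise rational function $\widehat Q$ and a
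semialgebraic stationary policy $\pi$ such that
\begin{align*}
  \|\widehat Q-Q^*\|_\infty\le\eps
  \qquad\text{and}\qquad
  \|V^*-V^\pi\|_\infty\le\eps.
\end{align*}
\end{theorem}

\noindent The dependence on $N$ is polynomial, as it is for the linear program
of a finite MDP. Since $\gamma$ may be exponentially close to one, the theorem
also reaches the undiscounted criterion.

\begin{corollary}
\label{cor:average}
In the setting of Theorem~\ref{thm:main}, suppose that all state variables are
continuous. Then a stationary policy whose long-run average reward is within
$\eps$ of optimal from every state can be computed in time polynomial in $s$.
\end{corollary}

\noindent The rest of the section builds the algorithm. Throughout, $d$ is
fixed.

\subsection{Transition Models of Finite Rank}

The density (\ref{eq:family}) is singular only at $0$ and $1$, whatever the
value of $\theta$. A single partition of $[0,1]$ therefore supports accurate
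polynomial approximations for all state-action pairs.

\begin{proposition}
\label{prop:rank}
Given a $\kappa$-regular HMDP, one can compute in time polynomial in $s$ an
integer $M$, piecewise rational functions $\phi_1,\dots,\phi_K$ with
$\sum_j|\phi_j|\le M$, and functions $g_1,\dots,g_K$, such that
\begin{align}
  \widetilde P(\bx'\mid\bz)=\sum_{j=1}^K\phi_j(\bz)\,g_j(\bx')
  \label{eq:rank}
\end{align}
is a probability density for every $\bz$, and
$\sup_\bz\|\widetilde P(\cdot\mid\bz)-P(\cdot\mid\bz)\|_1\le\eps/(2H^2)$. Each
$g_j$ is a monomial in $\bx'_C$ times the indicator of one rational box and one
value of $\bx'_D$. In particular, $0\le g_j\le1$.
\end{proposition}

\noindent Let $\widetilde\cT$, $\widetilde V$, and $\widetilde Q$ be the Bellman
operator and the optimal value functions of the MDP with kernel $\widetilde P$.
For $\bw\in\mathbb R^K$, define
\begin{align*}
  Q^\bw(\bz)=R(\bz)+\gamma\sum_jw_j\phi_j(\bz),
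  \qquad
  V^\bw(\bx)=\sup_\ba Q^\bw(\bx,\ba).
\end{align*}
By Equation~\ref{eq:rank}, $\widetilde Q=Q^{\bw^*}$ for the vector of moments
$w_j^*=\int g_j\widetilde V\in[0,H]$. In contrast to HALP, the value function
$V^\bw$ is not linear in its weights. Its kinks are created by the supremum and
move with $\bw$, so they never have to be approximated.

\subsection{Convex Formulation and Error Bounds}

The vector $\bw^*$ is a fixed point of the map $m_j(\bw)=\int g_jV^\bw$.
Iterating this map is value iteration, which can take on the order of $H$ steps.
The map is not the Bellman operator of a finite MDP either, because the
coefficients $\phi_j$ have both signs. What remains usable is the nonnegativity
of the sum in Equation~\ref{eq:rank}. Let $c_j=\int g_j$, and define
\begin{align}
  \nu(\bw)&=\sup_\bz\sum_j\phi_j(\bz)\,[m_j(\bw)-w_j],\nonumber\\
  U_j(\bw)&=m_j(\bw)+\gamma Hc_j\,\nu(\bw),
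  \qquad\qquad J(\bw)=\sum_jU_j(\bw).
  \label{eq:J}
\end{align}
The shift $\gamma H\nu(\bw)$ is enough to make $V^\bw$ satisfy all Bellman
inequalities, and $U_j(\bw)$ is the $j$-th moment of the shifted function.

\begin{proposition}
\label{prop:convex}
The function $J$ is finite and convex on $\mathbb R^K$, and $\bw^*$ minimizes
it. Moreover, every $\bw$ and $j$ satisfy
\begin{align*}
  0\le U_j(\bw)-w_j^*\le J(\bw)-J(\bw^*).
\end{align*}
\end{proposition}

\noindent A near-minimizer $\bw$ need not be close to $\bw^*$. The proposition
says that the vector $U(\bw)$ is, and it requires no curvature of $J$ and no gap
between actions.

\subsection{Expectation Terms}

The terms $m_j(\bw)$ are integrals of a supremum, and each is a volume of a
semialgebraic set up to scaling. Lairez, Mezzarobba, and Safey El Din (2019)
compute the volume of a fixed set in time almost linear in the number of digits.
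The degrees of our sets grow with the precision, so we need a bound that is
uniform in the set.

\begin{proposition}
\label{prop:volume}
For every fixed $k$, the volume of a subset of $[0,1]^k$ given by a formula can
be computed within $2^{-q}$ in time polynomial in $q$ and the length of the
formula.
\end{proposition}

\noindent Like Lairez et al., we integrate the volumes of sections recursively.
To bound the number of sections, we combine the projection step of Collins
(1975) with the interpolation formula of Whitney (1965), which moves points
along with the roots of a polynomial. Parusi\'nski and P\u{a}unescu (2017) used
this combination to trivialize families of analytic sets. Related quantitative
decompositions were developed by Binyamini and Novikov (2019). Our proof is
direct and does not depend on these last two works.

\subsection{The Solver}

Two classical results complete the algorithm.

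\begin{theorem}[Collins, 1975; Basu, Pollack, \& Roy, 2006]
\label{thm:qe}
For a fixed number of real variables, the following tasks take polynomial time:
listing the realizable sign patterns of a family of integer polynomials,
deciding a first-order sentence over the reals, and converting a first-order
description of a set into a formula without quantifiers.
\end{theorem}

\begin{theorem}[Gr\"otschel, Lov\'asz, \& Schrijver, 1988, Theorem 4.3.13]
\label{thm:gls}
Let a convex function $J:\mathbb R^K\to\mathbb R$ be given by an oracle that
evaluates it at rational points to any requested accuracy. Given rational $r>0$
and $\delta\in(0,1)$, a rational $\bw$ with
$J(\bw)\le\min_{[-r,r]^K}J+\delta$ can be found deterministically in oracle time
polynomial in $K$ and the bit lengths of $r$ and $\delta$.
\end{theorem}

\noindent This is the cited theorem applied to the box $[-r-1,r+1]^K$.
Figure~\ref{fig:solver} summarizes the resulting solver.

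\begin{figure}[t]
\hrule\smallskip
\small
\begin{tabbing}
\hspace{0.2in}\=\hspace{0.2in}\=\kill
{\bf Inputs:}\\
\>a $\kappa$-regular HMDP and an accuracy $\eps$\\[4pt]
{\bf Algorithm:}\\
\>compute $\phi_j$, $g_j$, and $M$ (Proposition~\ref{prop:rank}), and set
$\delta=\eps/(4M)$\\
\>minimize $J$ over $[-H,H]^K$ within $\delta$ (Theorem~\ref{thm:gls}); at each
query point\\
\>\>eliminate the action variables from the description of $V^\bw$\\
\>\>compute the terms $m_j(\bw)$ as volumes (Proposition~\ref{prop:volume})\\
\>\>compute $\nu(\bw)$ by bisection\\
\>at the returned point $\bw$, compute $\widehat w_j$ within $\delta$ of
$U_j(\bw)$ for every $j$\\[4pt]
{\bf Outputs:}\\
\>the action-value function $\widehat Q=Q^{\widehat\bw}$
\end{tabbing}
\hrule
\caption{The high-precision solver of Theorem~\ref{thm:main}.}
\label{fig:solver}
\end{figure}

\section{Scaling Up with Optimal Basis Functions}
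\label{sec:scale}

In a large model, one settles for a sum of local functions. Kveton et al.\
(2006) singled out the automatic choice of these functions as a direction for
further work. For the following class, Theorem~\ref{thm:main} finds the best
functions on the given scopes.

\begin{definition}
\label{def:modular}
An HMDP is \emph{$d$-modular} if its state and action variables are partitioned
into modules $1,\dots,k$ with at most $d$ continuous variables each, its reward
is $\sum_{i=1}^kR_i$, and neither $R_i$ nor the transitions of module $i$ depend
on continuous variables of other modules.
\end{definition}

\noindent Examples are machines with continuous wear levels that share repair
decisions, and reservoirs that affect each other through discrete alarms. The
networks of Kveton et al.\ are not modular for a fixed $d$ as they grow, because
their continuous variables interact directly.

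Let $\bY_i$ consist of the discrete variables that belong to module $i$ or occur
in its reward or transitions. We are given an elimination order for the cost
network with scopes $\bY_1,\dots,\bY_k$. Let $W$ be the total size of its input
tables and of the tables that variable elimination creates. This size is
polynomial in $L$ when the order has bounded width. Let $\cF$ be the space of
\emph{all} sums $\sum_iV_i(\bx_i)$, where $V_i$ is a bounded Borel function of
the state $\bx_i$ of module $i$.

\begin{theorem}
\label{thm:modular}
Fix $d$, and let $\psi$ be uniform. Given a $d$-modular $\kappa$-regular HMDP,
one can compute, in time polynomial in $L+W+\kappa+b$, a function
$\widehat V\in\cF$ with semialgebraic summands such that
$\widehat V\ge\cT\widehat V$ and
\begin{align*}
  \E_\psi[\widehat V]\le\inf\{\E_\psi[V]:V\in\cF,\ V\ge\cT V\}+\eps.
\end{align*}
Consequently,
$\E_\psi|V^*-\widehat V|\le2H\inf_{V\in\cF}\|V^*-V\|_\infty+\eps$.
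\end{theorem}

\noindent Up to $\eps$, the function $\widehat V$ is at least as accurate as the
HALP solution for every basis in $\cF$, of any size. It also satisfies all of
the uncountably many constraints exactly. The proof decouples the modules by
prices, an idea used for discrete models by Guestrin and Gordon (2002) and by
Adelman and Mersereau (2008).

\section{The Limits of High Precision}
\label{sec:limits}

We first observe that a linear approximation cannot match
Theorem~\ref{thm:main} if its basis is chosen before the reward is known.

\begin{proposition}
\label{prop:basis}
Let $h=2^{-r}$ for an integer $r\ge1$, and let $\eps=h^2/8$. For
$c\in\{0,h,2h,\dots,1\}$, consider the HMDP with one state variable $x$, uniform
transitions, and two actions with rewards $x$ and $c$. A linear space that
approximates the optimal value functions of all these models within $\eps$ in
$L_1[0,1]$ has dimension at least $(32\eps)^{-1/2}-1$.
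\end{proposition}

\noindent The next theorem concerns the restrictions of our own result.

\begin{theorem}
\label{thm:hard}
Consider computing $Q^*$ within $2^{-b}$ at one given rational state-action
pair, with $\gamma=1/2$.
\begin{itemize}
\item[(a)] Under the exponential time hypothesis, no algorithm does this for all
$2$-regular HMDPs in time $f(d)\,s^{o(d)}$ with $f$ computable.
\item[(b)] Unless $\mathrm P=\mathrm{NP}$, no algorithm does this for all
$\kappa$-regular HMDPs with $d=1$ in time polynomial in $L+N+\log\kappa+b$.
\item[(c)] Fix any piecewise polynomial density $\rho$ on $[0,1]$ with rational
coefficients and breakpoints. Let $d=1$, and replace the transition
(\ref{eq:family}) by
\begin{align*}
  x'=x/4+\xi/2+u(\bx_D),\qquad\xi\sim\rho,
\end{align*}
where $u$ is a rational table with entries in $[0,1/4]$. Then the problem is
$\#\mathrm P$-hard under Turing reductions, even with one action and with $N$
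and $b$ in unary.
\end{itemize}
\end{theorem}

\noindent Part (c) includes uniform and triangular noise of constant width, and
even beta noise with integer parameters when it is \emph{added} to the state. In
these models the singularities of the density move with the state, and they
accumulate over time. In the model of Kveton et al., the state changes the shape
of the density while the singularities stay in place. That parameterization was
chosen for its closed-form expectations. Theorems~\ref{thm:main}
and~\ref{thm:hard} show that it also changes the complexity of the problem.

\section{Conclusions}

For regular hybrid MDPs with a fixed number of continuous variables, accuracy
and horizon cost only a polynomial in their number of digits, as they do for
finite MDPs. The same holds for the best module-wise HALP approximation of a
modular regular model of bounded width.

Three questions remain open. First, the exponent in Theorem~\ref{thm:main} is
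far above the linear lower bound of Theorem~\ref{thm:hard}(a), and we have not
tried to optimize it. Second, the formulation (\ref{eq:J}) can be combined with
any integration routine, and its behavior with ordinary adaptive quadrature is
untested. Finally, it would be useful to know which models with both noisy and
deterministic continuous variables admit a similar bound.

\appendix
\section{Proofs}
\label{sec:proofs}

We use one consequence of Theorem~\ref{thm:qe} repeatedly. In fixed dimension,
polynomially many piecewise rational functions have a common partition of
polynomial size, computable in polynomial time. Their sum and their product are
therefore piecewise rational functions of polynomial size.

\head{Proof of Proposition~\ref{prop:rank}} We truncate the density, replace it
by a polynomial, and normalize. Let $\delta=2^{-q}$, where $q\ge4$ is the least
integer with $10d\delta\le\eps/(2H^2)$. Write $e_\theta$ for the right-hand side
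of (\ref{eq:family}), and $Z(\theta)$ for its integral.

On $[1/4,3/4]$ we have $e_\theta\ge2^{-7\kappa}$, so $Z(\theta)\ge2^{-8\kappa}$.
For $\eta\le1/2$, the integral of $e_\theta$ over either $[0,\eta]$ or
$[1-\eta,1]$ is at most
\begin{align}
  2\kappa\exp(2\kappa)\,\eta^{1/\kappa}\le2^{4\kappa}\eta^{1/\kappa}.
  \label{eq:tail}
\end{align}
Take $\eta=2^{-\kappa(12\kappa+q+1)}$. The two tails together then have integral
at most $\delta Z(\theta)$.

Cut $[\eta,1-\eta]$ at the points $2^{-i}$ and $1-2^{-i}$. On each of the
$O(\log(1/\eta))$ intervals, the Taylor series of $\ln x$ and $\ln(1-x)$ about
the midpoint converge with ratio at most $1/3$. Truncate them, and round their
constant terms to rationals. This gives a function $\ell_\theta(x)$ with
$|\ell_\theta-\ln e_\theta|\le\delta$, which on each interval is a rational
polynomial in $(\theta,x)$ of polynomial size. It satisfies
$|\ell_\theta|\le A$ for some $A=O(\kappa\log(1/\eta))$. Let $E$ be a Taylor
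polynomial of the exponential, of degree $O(A+q)$, with relative error at most
$\delta$ on $[-A,A]$. Set $\widetilde e_\theta=E(\ell_\theta)$ on
$[\eta,1-\eta]$, and $\widetilde e_\theta=0$ elsewhere.

On $[\eta,1-\eta]$ we have $|\widetilde e_\theta/e_\theta-1|\le4\delta$. Hence
$\widetilde e_\theta\ge0$ and
$\|\widetilde e_\theta-e_\theta\|_1\le5\delta Z(\theta)$. The integral
$\widetilde Z(\theta)$ of $\widetilde e_\theta$ is a rational polynomial in
$\theta$, which we compute exactly, and
$\widetilde Z(\theta)\ge2^{-8\kappa-1}$. Therefore
$\widetilde p_\theta=\widetilde e_\theta/\widetilde Z(\theta)$ is a probability
density, and $\|\widetilde p_\theta-p_\theta\|_1\le10\delta$. It is a linear
combination of polynomially many functions $x^l{\bf 1}_I(x)$, whose coefficients
are rational in $\theta$ and bounded by a computable number $2^{\poly(s)}$.

Replace every $p_\theta$ in the transition model by $\widetilde p_\theta$.
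Mixing does not increase the $L_1$ error, and the errors of independent
coordinates add. The total error is at most $10d\delta$. Expanding the product
over the at most $d$ continuous coordinates, separately for each value of
$\bx'_D$, gives Equation~\ref{eq:rank} with $K$ and $\log M$ polynomial in
$s$.\qed

\head{Proof of Proposition~\ref{prop:convex}} For each $\bx$, the value
$V^\bw(\bx)$ is a supremum of affine functions of $\bw$, and it is bounded by
$1+M\|\bw\|_\infty$ in absolute value. Since $g_j\ge0$, each $m_j$ is finite and
convex. By Equation~\ref{eq:rank},
\begin{align*}
  \nu(\bw)=\sup_\bz\Big[\widetilde PV^\bw(\bz)-\sum_jw_j\phi_j(\bz)\Big].
\end{align*}
Since $\widetilde P\ge0$, the function $\nu$ is finite and convex, and so are
$U_j$ and $J$.

The same identity gives $R+\gamma\widetilde PV^\bw\le Q^\bw+\gamma\nu(\bw)$, and
so $\widetilde\cT V^\bw\le V^\bw+\gamma\nu(\bw)$. For
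$\overline V=V^\bw+\gamma H\nu(\bw)$, we obtain
\begin{align*}
  \widetilde\cT\,\overline V
  \le V^\bw+\gamma\nu(\bw)+\gamma^2H\nu(\bw)=\overline V.
\end{align*}
Thus $\overline V\ge\widetilde V$. Integrating against $g_j$ yields
$U_j(\bw)\ge w_j^*$. At $\bw^*$ we have $m_j(\bw^*)=w_j^*$ and $\nu(\bw^*)=0$,
so $U_j(\bw^*)=w_j^*$. The differences $U_j(\bw)-w_j^*$ are therefore
nonnegative and sum to $J(\bw)-J(\bw^*)$.\qed

\head{Proof of Proposition~\ref{prop:volume}} Let $S$ be the set,
$\delta=2^{-q}$, and $\ell$ the length of the formula plus $q$. It suffices to
reach error $O(\delta)$. All implied constants and polynomials depend only on
$k$. The proof has three steps: projection, approximation of section volumes,
and quadrature.

\medskip\noindent\emph{Projection.} Let $f_k$ be the squarefree part of the
product of $x_k(x_k-1)$ and all nonzero polynomials in the formula. For
$i=k,\dots,2$, let $\rho_i$ be the resultant of $f_i$ and
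$\partial f_i/\partial x_i$ with respect to $x_i$, and let $f_{i-1}$ be the
squarefree part of $x_{i-1}(x_{i-1}-1)\rho_i$. Each $\rho_i$ is nonzero, because
$f_i$ is squarefree. Since $k$ is fixed, the polynomials
$f_i\in\mathbb Z[x_1,\dots,x_i]$ are computable in polynomial time, and their
degrees are at most some $p=\poly(\ell)$. Put $\eta=\delta/(4p)$.

Let $v_i(x_1,\dots,x_i)\in[0,1]$ be the volume of the section of $S$ in the last
$k-i$ coordinates. In particular, $v_k$ is the indicator of $S$. Let $D_r$ be
the open complex disc of radius $r$ about zero. Call a holomorphic map
$u:D_r\to\mathbb C^i$ \emph{$B$-admissible} if it sends real points into
$[0,1]^i$, its coordinates have modulus at most $2$, and
$|f_i\circ u|\ge2^{-B}$ on $D_r$.

\begin{lemma}
\label{lem:section}
For each $i\in\{1,\dots,k\}$ there is a polynomial $\Lambda_i$ with the
following property. If $u:D_r\to\mathbb C^i$ is $B$-admissible, then some
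holomorphic function $G$ on the disc of radius $r/\Lambda_i(\ell+B)$ satisfies
$|G|\le2^{k-i}$, and $|G(t)-v_i(u(t))|\le(k-i)\delta$ at all real points of that
disc.
\end{lemma}

\noindent\emph{Approximation of section volumes.} We prove the lemma by downward
induction. If $i=k$, no nonzero polynomial of the formula vanishes along $u$.
Hence $v_k(u(t))$ is constant for real $t$, and we take this constant as $G$.

Assume the claim for $i$, and let $u:D_r\to\mathbb C^{i-1}$ be $B$-admissible.
The polynomial $\rho_i$ divides an integer multiple of a power of $f_{i-1}$,
with a multiplier, an exponent, and a cofactor of polynomial size. The cofactor
has modulus at most $2^{\poly(\ell)}$ along $u$, so
$|\rho_i\circ u|\ge2^{-\poly(\ell+B)}$. Up to sign, $\rho_i$ is the product of
the leading coefficient and the discriminant of $f_i$ in $x_i$. Both factors are
at most $2^{\poly(\ell)}$ in modulus, and so both are at least
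$2^{-\poly(\ell+B)}$.

It follows that the roots $z_j(t)$ of $f_i(u(t),\cdot)$ are distinct and
holomorphic on $D_r$. Two of them are the constants $0$ and $1$. Cauchy's root
bound limits their moduli, and the product formula for the discriminant then
bounds their distances from below. Thus
\begin{align*}
  \big|\ln|z_j(t)-z_l(t)|\big|\le B'=\poly(\ell+B)
  \qquad(j\ne l,\ t\in D_r).
\end{align*}
Write $\zeta_j=z_j(0)$ and $\Delta_j(t)=z_j(t)-\zeta_j$. The holomorphic
logarithm of $(z_j(t)-z_l(t))/(\zeta_j-\zeta_l)$ vanishes at zero and has real
part at most $2B'$. By the Borel--Carath\'eodory inequality, its modulus is at
most $4B'|t|/(r-|t|)$. Hence, on a disc of radius $r'=r/\poly(\ell+B)$,
\begin{align}
  |\Delta_j(t)-\Delta_l(t)|\le\frac{|\zeta_j-\zeta_l|}{8(p+1)}.
  \label{eq:rigid}
\end{align}

We now extend the motion of the roots to the interval $[0,1]$ by Whitney's
formula. For $y\in[0,1]$ different from every $\zeta_j$, let
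\begin{align*}
  \omega_j(y)=\frac{|y-\zeta_j|^{-1}}{\sum_l|y-\zeta_l|^{-1}},
  \qquad
  h_t(y)=y+\sum_j\omega_j(y)\Delta_j(t),
  \qquad
  \sigma(y)=\min_j|y-\zeta_j|.
\end{align*}
Since $\omega_j(y)|y-\zeta_j|\le\sigma(y)$, the triangle inequality gives
$\sum_j\omega_j(y)|\zeta_j-\zeta_l|\le(p+1)|y-\zeta_l|$ for every $l$. Moreover,
$|\omega_j'|\le2\omega_j/\sigma$ and $\sum_j\omega_j'=0$. Together with
(\ref{eq:rigid}), these facts yield
\begin{align}
  |h_t(y)-y-\Delta_l(t)|\le\tfrac18|y-\zeta_l|\quad\text{for all }l,
  \qquad
  |\partial_yh_t(y)-1|\le\tfrac14.
  \label{eq:motion}
\end{align}
For the second bound, write
$\partial_yh_t-1=\sum_j\omega_j'(\Delta_j-\Delta_l)$, where $\zeta_l$ is a root
nearest to $y$.

By the first bound, $h_t$ extends continuously to $[0,1]$, fixes $0$ and $1$,
and has modulus at most $9/8$. Conjugation permutes the root branches and
preserves their weights, so $h_t$ is real for real $t$. By the second bound, it
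is then an increasing bi-Lipschitz bijection of $[0,1]$. Therefore, for real
$t\in D_{r'}$,
\begin{align}
  v_{i-1}(u(t))=\int_0^1v_i\big(u(t),h_t(y)\big)\,\partial_yh_t(y)\ud y.
  \label{eq:change}
\end{align}

Let $Y=\{y\in[0,1]:\sigma(y)\ge\eta\}$. For $y\in Y$ and $t\in D_{r'}$, the
first bound in (\ref{eq:motion}) gives $|h_t(y)-z_l(t)|\ge\eta/2$ for all $l$.
Factoring $f_i$ over its roots shows that $t\mapsto(u(t),h_t(y))$ is
$B''$-admissible on $D_{r'}$, where $B''=\poly(\ell+B)$ does not depend on $y$.
The induction hypothesis provides functions $G_y$ on a common disc of radius
$r'/\Lambda_i(\ell+B'')$. Define
\begin{align*}
  G(t)=\int_YG_y(t)\,\partial_yh_t(y)\ud y.
\end{align*}
The construction does not depend on the numbering of the roots and is Borel in
the successive parameters $y$. The integrand is bounded and holomorphic in $t$,
so $G$ is holomorphic, and $|G|\le\frac54\,2^{k-i}$. The complement of $Y$ has
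length at most $2p\eta$, and contributes at most $\delta$ to (\ref{eq:change}).
For real $t$, the function $\partial_yh_t$ is a probability density, so the
error on $Y$ is at most $(k-i)\delta$. This proves the lemma.

\medskip\noindent\emph{Quadrature.} Approximate the complex roots of $f_1$
within $\eta$ by points with rational coordinates, which takes polynomial time
(Pan, 2002). Let $\Gamma$ be the set of their real parts. Discard the points of
$[0,1]$ at distance less than $4\eta$ from $\Gamma$. This changes
$\vol(S)=\int_0^1v_1$ by at most $2\delta$. By doubling lengths away from
$\Gamma$, divide the remainder into $O(p\log(1/\eta))$ rational intervals $I$
with $|I|\le\mathrm{dist}(I,\Gamma)$.

Let $r=\mathrm{dist}(I,\Gamma)/2$ and $t_0\in I$. The disc $t_0+D_r$ stays at
distance at least $\eta$ from the roots of $f_1$, which include $0$ and $1$.
Hence $u(t)=t_0+t$ is $B$-admissible for $B=\lceil p\log_2(1/\eta)\rceil$. Split
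$I$ into $\lceil16\Lambda_1(\ell+B)\rceil$ equal parts $I'$, and apply
Lemma~\ref{lem:section} at the center of each. The part $I'$ lies within $1/16$
of the radius of the disc on which $G$ is bounded. By Cauchy's estimates, $v_1$
is within $O(\delta)$ of a polynomial of degree $O(q)$ everywhere on $I'$.

A Gauss--Legendre rule with $O(q)$ nodes integrates this polynomial exactly, and
its weights are positive. Round its nodes and weights to polynomially many bits,
keeping the nodes in $I'$. Its error on the polynomial, and hence on $v_1$, is
then $O(\delta|I'|)$. At each rational node, $v_1$ is the volume of a subset of
$[0,1]^{k-1}$ with a formula of polynomial length. We compute it recursively
within $\delta$, and in dimension zero we evaluate the formula. The total error
is $O(\delta)$. The recursion has depth $k$ and makes polynomially many calls at
each level.\qed

\head{Proof of Theorem~\ref{thm:main}} We first construct the oracle for $J$.
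Given a rational $\bw$, take an integer $A>1+M\|\bw\|_\infty$. Let $\bx_D$ be
the configuration on which $g_j$ is supported. Then
\begin{align*}
  m_j(\bw)+Ac_j=2A\cdot\vol\big\{(\bx_C,y,y'):\
  y<g_j(\bx),\ \ \exists\ba\ \ 2Ay'-A<Q^\bw(\bx,\ba)\big\},
\end{align*}
where all coordinates range over $[0,1]$. The discrete actions contribute a
disjunction of at most $N$ terms. Theorem~\ref{thm:qe} eliminates the continuous
actions, and Proposition~\ref{prop:volume} computes the volume. The number $c_j$
is rational and is computed exactly.

Substituting approximations of the $m_j(\bw)$ changes $\nu(\bw)$ by at most $M$
times their largest error. After the substitution, $\nu$ is the supremum of a
piecewise rational function with a known bound. We find it by bisection and
Theorem~\ref{thm:qe}. Since $K$, $\log M$, and $\log H$ are polynomial in $s$,
both $U_j(\bw)$ and $J(\bw)$ are computable in time polynomial in $s$, the
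length of $\bw$, and the number of requested bits.

Next, we run the solver in Figure~\ref{fig:solver}. As $\bw^*\in[0,H]^K$,
Theorem~\ref{thm:gls} returns $\bw$ with $J(\bw)\le J(\bw^*)+\delta$.
Proposition~\ref{prop:convex} gives $\|\widehat\bw-\bw^*\|_\infty\le2\delta$,
and so $\|\widehat Q-\widetilde Q\|_\infty\le2M\delta=\eps/2$. The Bellman
equations of the two models and Proposition~\ref{prop:rank} give
\begin{align*}
  \|Q^*-\widetilde Q\|_\infty
  \le\gamma\|Q^*-\widetilde Q\|_\infty+\frac{\eps}{2H^2}\,H.
\end{align*}
Therefore $\|Q^*-\widetilde Q\|_\infty\le\eps/2$, which proves the first bound.

Finally, we construct the policy. Compute $\widehat Q$ to an accuracy
$\eps'\le\eps/(3H)$. For every $\bx$, the set of actions with
$\widehat Q(\bx,\ba)\ge\sup_{\ba'}\widehat Q(\bx,\ba')-\eps'$ is nonempty.
Choose the first discrete action that occurs in it. Then choose the continuous
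coordinates in turn, each as the midpoint of the leftmost connected component of
its remaining possible values. Each choice has a first-order description with a
bounded number of real variables, so Theorem~\ref{thm:qe} yields a formula for
the resulting policy $\pi$ in polynomial time. This policy satisfies
$Q^*(\bx,\pi(\bx))\ge V^*(\bx)-3\eps'$. Summing the discounted losses along a
trajectory gives $V^\pi\ge V^*-3H\eps'\ge V^*-\eps$.\qed

\head{Proof of Corollary~\ref{cor:average}} Equation~\ref{eq:tail} with
$\eta=1/2$ gives $Z(\theta)\le2^{4\kappa+1}$. Hence $p_\theta\ge2^{-11\kappa-1}$
on $[1/4,3/4]$, and all next-state distributions share a component of mass
$\beta=2^{-(11\kappa+2)d}$. For any discount factor, the span
$D=\sup V^*-\inf V^*$ therefore satisfies $D\le1+(1-\beta)D$, so $D\le1/\beta$.

Apply Theorem~\ref{thm:main} with accuracy $\eps/2$ and $1-\gamma=\beta\eps/2$.
The policy satisfies $Q^*(\bx,\pi(\bx))\ge V^\pi(\bx)\ge V^*(\bx)-\eps/2$. Now
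consider the identity
\begin{align*}
  R(\bz)+PV^*(\bz)-V^*(\bx)=Q^*(\bz)-V^*(\bx)+(1-\gamma)PV^*(\bz).
\end{align*}
Its right-hand side is at most $(1-\gamma)\sup V^*$ for every action, and at
least $(1-\gamma)\inf V^*-\eps/2$ under $\pi$. Along a trajectory, the terms
$PV^*-V^*$ telescope in expectation. No policy can thus exceed the average
reward of $\pi$ by more than $(1-\gamma)D+\eps/2\le\eps$.\qed

\head{Proof of Theorem~\ref{thm:modular}} We reduce the program to a convex
function of finitely many prices, bound the prices, and minimize. Call $V$
feasible if $V\ge\cT V$. Let $\lambda_i$ be a real table on the configurations
$\by_i$ of $\bY_i$. Consider module $i$ as an HMDP with reward
$R_i-\lambda_i(\by_i)$, in which the variables of $\bY_i$ outside the module are
additional actions. Let $V_i^\lambda$ be its optimal value function, and put
\begin{align*}
  \mu(\lambda)=\max_{\bx_D,\ba_D}\sum_i\lambda_i(\by_i),
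  \qquad
  V^\lambda=\sum_iV_i^\lambda+H\mu(\lambda).
\end{align*}
Adding the Bellman inequalities of the modules gives
$V^\lambda-\gamma PV^\lambda-R\ge\mu(\lambda)-\sum_i\lambda_i\ge0$. Thus every
$V^\lambda$ is feasible.

Conversely, let $V=\sum_iV_i$ be feasible. The constant $H$ is feasible, so we
may assume that $\E_\psi[V]\le H$. Since $V\ge V^*\ge0$ and the summands have
disjoint arguments, we can move constants between them so that every $V_i\ge0$.
Define
\begin{align*}
  \lambda_i(\by_i)=\sup\,[R_i+\gamma PV_i-V_i],
\end{align*}
where the supremum is over the continuous variables of module $i$. These
suprema involve disjoint variables, so feasibility gives $\mu(\lambda)\le0$. By
construction, $V_i$ satisfies the Bellman inequalities of module $i$, and so
$V_i\ge V_i^\lambda$. Hence $V^\lambda\le V$.

These prices are bounded. Since $R_i,V_i\ge0$ and $\psi$ is uniform,
\begin{align*}
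  \lambda_i(\by_i)\ge-\inf_{\bx_{iC}}V_i(\bx_i)\ge-W\,\E_\psi[V_i]\ge-WH.
\end{align*}
Every $\by_i$ extends to a full discrete configuration, so $\mu(\lambda)\le0$
then gives $\lambda_i\le kWH$. The infimum in the theorem is therefore at least
the minimum of $\E_\psi[V^\lambda]$ over $\|\lambda\|_\infty\le kWH$.

This objective has at most $W$ arguments. It is convex, because optimal values
are suprema of affine functions of the reward. We evaluate $\mu$ by variable
elimination. We evaluate $\E_\psi[V_i^\lambda]$ by Theorem~\ref{thm:main} and
Proposition~\ref{prop:volume}, after shifting and scaling the reward.
Theorem~\ref{thm:gls} thus finds prices $\lambda$ that are optimal within
$\delta$. For these prices, compute semialgebraic $\widehat V_i$ with
$\|\widehat V_i-V_i^\lambda\|_\infty\le\delta$, and return
\begin{align*}
  \widehat V=\sum_i\widehat V_i+H(\mu(\lambda)+2k\delta).
\end{align*}
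The approximation changes each Bellman inequality by at most $2k\delta$, so
$\widehat V$ is feasible. Its objective exceeds the infimum by at most
$4kH\delta$, and we take $\delta=\eps/(4kH)$.

For the last claim, let $V\in\cF$ and $e=\|V^*-V\|_\infty$. As in de Farias and
Van Roy (2003), the function $V+(1+\gamma)He$ is feasible and is at most
$V^*+2He$. The claim follows because $\widehat V\ge V^*$.\qed

\head{Proof of Proposition~\ref{prop:basis}} The optimal value function is
$\max(x,c)$ plus a constant. For $c=h,3h,\dots,1-h$, the second differences
\begin{align*}
  \max(x,c-h)-2\max(x,c)+\max(x,c+h)
\end{align*}
are $1/(2h)$ hat functions with essentially disjoint supports and $L_1$ norm
$h^2$. Add the constants to the given space. Each hat is then within
$4\eps=h^2/2$ of some element $F_c$ of it. Hence
$\|\sum_ct_cF_c\|_1\ge(h^2/2)\sum_c|t_c|$ for all coefficients $t_c$. The $F_c$
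are linearly independent, and their number is $1/(2h)=(32\eps)^{-1/2}$.\qed

\head{Proof of Theorem~\ref{thm:hard}} (a) Under the exponential time
hypothesis, a clique of size $d$ in a graph with $n$ vertices cannot be detected
in time $f(d)\,n^{o(d)}$ (Chen et al., 2006). Take $d$ continuous state
variables with uniform transitions. Each one encodes a vertex through a
partition of $[0,1]$ into $n$ equal intervals. Let $J=d(d-1)/2$. The first
action earns $1/J$ for each pair of variables that encode adjacent vertices, and
the second earns $1-1/J$. The value of $Q^*$ at the second action is
$2(1-1/J)+p/J$, where $p$ is the probability that a uniform state encodes a
clique. Either $p=0$ or $p\ge n^{-d}$. Thus $b=O(d\log n)$ bits decide the
instance, and $s=(dn)^{O(1)}$.

\medskip\noindent(b) Take a subset sum instance with positive integers
$c_1,\dots,c_k$, total $C$, and target $B\le C$. Use a discrete step counter, a
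binary action $a$, and the initial state $x=1/4$. At step $t\le k$, draw the
next state from the beta density with parameters $\kappa\mu$ and
$\kappa(1-\mu)$, where $\kappa=64C^2k^3$ and $\mu$ is $x+ac_t/(4C)$ clipped to
$[1/8,7/8]$. The only reward is a unit, paid once after $k$ steps if
$|x-1/4-B/(4C)|<1/(8C)$.

Each draw has variance at most $1/(4\kappa)$. By Chebyshev's inequality and a
union bound, under any policy all $k$ draws deviate from their means by less
than $1/(8Ck)$ with probability at least $3/4$. On this event no clipping
occurs, and the reward is paid exactly when the selected integers sum to $B$.
The optimal value is therefore at least $\frac34\,2^{-k}$ for positive instances
and at most $\frac14\,2^{-k}$ for negative ones.

\medskip\noindent(c) We count the solutions of a subset sum instance, which is
$\#\mathrm P$-hard. The reduction is related to that of Dyer and Frieze (1988)
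for volumes of polytopes. A translation of $\xi$ only translates the thresholds
used below, so we may assume that the support of $\rho$ starts at zero. Then
$\rho$ is a nonzero polynomial of some degree $g$ on a rational interval
$(0,\ell)$. Let $\tau=\ell4^{-k}/(C+1)$. The discrete state holds a counter and
a fresh fair bit $\sigma_t$. Starting from $x_0=0$, step $t$ uses the shift
$u=\sigma_t\tau c_t4^{k-t}\le1/4$. Then
\begin{align*}
  x_k=\Xi+\tau\sum_t\sigma_tc_t,
  \qquad
  \Xi=\tfrac12\sum_{t=1}^k4^{t-k}\xi_t.
\end{align*}
The distribution function $F$ of $\Xi$ vanishes on $(-\infty,0]$ and is positive
to the right of zero. On $[0,\ell4^{-k}]$ it is a rational polynomial of degree
at most $D=k(g+1)$, which repeated convolution computes in polynomial time.

Pay a single unit reward after $k$ steps if $x_k\le y$. The value, averaged over
the first bit, is
\begin{align*}
  G(y)=4^{-k}\sum_{\sigma\in\{0,1\}^k}F\Big(y-\tau\sum_t\sigma_tc_t\Big).
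\end{align*}
With $h=\tau/(D+1)$, we have
\begin{align*}
  \sum_{j=0}^{D+1}(-1)^j\binom{D+1}{j}G(\tau B+h-jh)
  =4^{-k}F(h)\cdot\#\Big\{\sigma:\sum_t\sigma_tc_t=B\Big\}.
\end{align*}
Indeed, a sum below $B$ contributes a difference of order $D+1$ of a polynomial
of degree at most $D$, which is zero. A sum above $B$ gives only nonpositive
arguments of $F$. A sum equal to $B$ contributes only at $j=0$. The number
$F(h)$ is a positive rational of polynomial length. Hence $D+2$ values of $G$,
each to polynomially many bits, determine the count.\qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Adelman, D., \& Mersereau, A. (2008). Relaxations of weakly coupled
stochastic dynamic programs. \emph{Operations Research}, 56(3).
\item Basu, S., Pollack, R., \& Roy, M.-F. (2006). \emph{Algorithms in Real
Algebraic Geometry} (2nd ed.). Springer.
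\item Belomestny, D., \& Schoenmakers, J. (2024). Weighted mesh algorithms for
general Markov decision processes: Convergence and tractability.
arXiv:2407.00388.
\item Bertsekas, D., \& Shreve, S. (1978). \emph{Stochastic Optimal Control: The
Discrete Time Case}. Academic Press.
\item Binyamini, G., \& Novikov, D. (2019). Complex cellular structures.
\emph{Annals of Mathematics}, 190(1).
\item Braverman, M., Grigo, A., \& Rojas, C. (2012). Noise vs computational
intractability in dynamics. In \emph{Proceedings of ITCS}. arXiv:1201.0488.
\item Chen, J., Huang, X., Kanj, I., \& Xia, G. (2006). Strong computational
lower bounds via parameterized complexity. \emph{Journal of Computer and System
Sciences}, 72(8).
\item Chow, C.-S., \& Tsitsiklis, J. (1989). The complexity of dynamic
programming. \emph{Journal of Complexity}, 5(4).
\item Chow, C.-S., \& Tsitsiklis, J. (1991). An optimal one-way multigrid
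algorithm for discrete-time stochastic control. \emph{IEEE Transactions on
Automatic Control}, 36(8).
\item Collins, G. (1975). Quantifier elimination for real closed fields by
cylindrical algebraic decomposition. In \emph{Automata Theory and Formal
Languages}, LNCS 33.
\item de Farias, D., \& Van Roy, B. (2003). The linear programming approach to
approximate dynamic programming. \emph{Operations Research}, 51(6).
\item Dyer, M., \& Frieze, A. (1988). On the complexity of computing the volume
of a polyhedron. \emph{SIAM Journal on Computing}, 17(5).
\item Feng, Z., Dearden, R., Meuleau, N., \& Washington, R. (2004). Dynamic
programming for structured continuous Markov decision problems. In
\emph{Proceedings of UAI}.
\item Forcier, M., Gaubert, S., \& Lecl\`ere, V. (2024). Exact quantization of
multistage stochastic linear problems. \emph{SIAM Journal on Optimization},
34(1).
\item Gr\"otschel, M., Lov\'asz, L., \& Schrijver, A. (1988). \emph{Geometric
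Algorithms and Combinatorial Optimization}. Springer.
\item Guestrin, C., \& Gordon, G. (2002). Distributed planning in hierarchical
factored MDPs. In \emph{Proceedings of UAI}.
\item Jin, C., Yang, Z., Wang, Z., \& Jordan, M. (2020). Provably efficient
reinforcement learning with linear function approximation. In \emph{Proceedings
of COLT}.
\item Khachiyan, L. (1979). A polynomial algorithm in linear programming.
\emph{Doklady Akademii Nauk SSSR}, 244.
\item Kveton, B., Hauskrecht, M., \& Guestrin, C. (2006). Solving factored MDPs
with hybrid state and action variables. \emph{Journal of Artificial Intelligence
Research}, 27, 153--201. arXiv:1110.0028.
\item Lairez, P., Mezzarobba, M., \& Safey El Din, M. (2019). Computing the
volume of compact semi-algebraic sets. In \emph{Proceedings of ISSAC}.
arXiv:1904.11705.
\item Li, L., \& Littman, M. (2005). Lazy approximation for solving continuous
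finite-horizon MDPs. In \emph{Proceedings of AAAI}.
\item Manne, A. (1960). Linear programming and sequential decisions.
\emph{Management Science}, 6(3).
\item Pan, V. (2002). Univariate polynomials: Nearly optimal algorithms for
numerical factorization and root-finding. \emph{Journal of Symbolic
Computation}, 33(5).
\item Parusi\'nski, A., \& P\u{a}unescu, L. (2017). Arc-wise analytic
stratification, Whitney fibering conjecture and Zariski equisingularity.
\emph{Advances in Mathematics}, 309.
\item Ren, T., Zhang, T., Szepesv\'ari, C., \& Dai, B. (2022). A free lunch from
the noise: Provable and practical exploration for representation learning. In
\emph{Proceedings of UAI}.
\item Rust, J. (1997). Using randomization to break the curse of dimensionality.
\emph{Econometrica}, 65(3).
\item Sanner, S., Delgado, K., \& de Barros, L. (2011). Symbolic dynamic
programming for discrete and continuous state MDPs. In \emph{Proceedings of
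UAI}.
\item Whitney, H. (1965). Local properties of analytic varieties. In
\emph{Differential and Combinatorial Topology}. Princeton University Press.
\item Yang, L., \& Wang, M. (2019). Sample-optimal parametric Q-learning using
linearly additive features. In \emph{Proceedings of ICML}.
\end{list}

\end{document}
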